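\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{problem}{\bfseries Problem}

\DeclareMathOperator{\KL}{D_{KL}}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}[2]{\mathbb{E}_{#1}[#2]}
\newcommand{\Roc}{R_{OC}}
\newcommand{\RN}{R_{OC}^{(N)}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Convergence for the Copula-based Estimation of Constrained Rate-Distortion Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main result of Serra, Stavrou and Kountouris: the copula form of the output-constrained rate-distortion function (OC-RDF) is the limit of its moment relaxations, and each relaxation is solved by a finite-dimensional convex program. The proof minimizes an exponential moment over a cone of functions. Expanding a square shows that minimizing sequences converge, and two perturbations identify the limit as the $I$-projection. The relaxations then converge because their cones increase to the cone of the full problem. No projection, duality or weak compactness theorem is used. Two clauses of the original statements are false and need correction. The parametric solution can fail at the minimum distortion, and the optimizers converge in Kullback--Leibler (KL) divergence with the arguments in the order opposite to the printed one. We give counterexamples to both clauses and recover the printed order under an integrability condition.
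\end{abstract}

\section{Introduction}

Output-constrained source coding asks for the least rate at which a source can be reproduced within a given distortion when the law of the reproduction is prescribed \cite{saldi}. If that law is the law of the source, one obtains the perfect realism case of the rate-distortion-perception trade-off \cite{blau}. For continuous sources, Serra, Stavrou and Kountouris \cite{ssk} write the problem as an $I$-projection onto a set of copulas. Adapting an idea of Samo \cite{samo}, they keep only $N$ moments of each uniform marginal. Their main result is that this relaxation becomes exact as $N\to\infty$ \cite[Theorem 4]{ssk} and has an exponential solution whose parameters solve a convex program \cite[Theorem 5]{ssk}.

The known route to such a result has four steps. The projections exist by a parallelogram identity for the divergence and Pinsker's inequality \cite{csiszar}, or by weak compactness in $L^1$. A Pythagorean inequality follows by differentiating the divergence along segments \cite{csiszar}. The sequence of projections is then shown to converge and its limit is identified, as in Borwein and Lewis \cite{bl} and Teboulle and Vajda \cite{tv} (see also \cite{mc16}). Lastly, a separation or duality theorem supplies the multipliers. The proof in \cite{ssk} follows this route, quoting Csisz\'ar's projection theorems, the Euler--Lagrange equation and Lagrangian duality.

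We work on the dual side instead. The closest earlier work is that of Csisz\'ar and Mat\'u\v{s} \cite{cm03,cm06}, from which we take the idea that likelihood-maximizing sequences in a log-convex family converge even when no maximizer exists. Exponential moments over a cone are the dual objective of Bhattacharya and Dykstra \cite{bd}, and Tabri \cite{tabri} approximates that dual by finite programs under tail and precompactness assumptions. Rogers \cite{rogers} constructs martingale measures by minimizing an expected exponential. More recently, dual maximizing sequences have been studied for entropic optimal transport \cite{eot}, and Dymetman \cite{dymetman} has developed finite-dimensional exponential families from the elementary identity in \eqref{eq:gibbs}. We do not claim the duality formula below as new. What we offer is a direct proof of it that does the work of all four steps.

\subsection{Contributions}
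{\bf (i)} We obtain existence, duality and the Pythagorean inequality from one minimizing sequence (Lemma \ref{lem:cone}). Beyond the convergence theorems of integration, this needs only the completeness of $L^2$. {\bf (ii)} We deduce the convergence of the relaxation (Theorem \ref{thm:conv}) and its parametric solution (Theorem \ref{thm:param}), in every dimension and for distortions that may be unbounded or discontinuous. No limit of the relaxed optimizers has to be constructed. The entire proof is in Appendices \ref{app:cone}--\ref{app:param}. {\bf (iii)} We show that our two departures from the statements of \cite{ssk} are forced, since the printed clauses are false (Remark \ref{rem:slater} and Theorem \ref{thm:counter}). {\bf (iv)} We prove the printed form of the convergence under an integrability condition (Theorem \ref{thm:reverse}), which we verify in standard cases. Items (i) and (ii) do not depend on (iii) and (iv).

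\subsection{Notation}
Distributions are identified with probability measures, logarithms are natural, and $\inf\emptyset=-\log0=\infty$. We write $\KL(P\|Q)$ for the KL divergence and $|A|$ for Lebesgue measure. The divergence is lower semicontinuous under $L^1$ convergence of the densities $p,q$, by Fatou's lemma applied to $p\log(p/q)-p+q\ge0$. A convex cone is a nonempty set closed under sums and under multiplication by nonnegative scalars.

\section{Preliminaries}

Let the source $X$ and the reproduction $Y$ have densities on $\mathbb{R}^d$, copulas $C_X,C_Y$, and coordinatewise quantile maps $\Psi_X,\Psi_Y$. Recall that a copula is a distribution on a unit cube with uniform univariate marginals. Given a measurable distortion $\Delta$ with values in $[0,\infty)$, define on $[0,1]^{2d}$
\begin{align*}
R=C_X\otimes C_Y,\qquad \delta(\bu)=\Delta(\Psi_X(\bu_x),\Psi_Y(\bu_y)).
\end{align*}
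In \cite{ssk} the distortion level $D$ ranges over an interval $[D_{\min},D_{\max}]$ whose endpoints are not specified. We give them their usual meaning: $D_{\max}=\E{R}{\delta}<\infty$ is the distortion at zero rate, and $D_{\min}$ is the infimum of $\E{P}{\delta}$ over copulas $P$ with $\KL(P\|R)<\infty$. Throughout, $0\le D\le D_{\max}$. The two problems of \cite{ssk} are the following.

\begin{problem}(Copula form of the OC-RDF)\label{prob:full}
Minimize $\KL(Q\|R)$ over copulas $Q$ on $[0,1]^{2d}$ with $\E{Q}{\delta}=D$. The infimum is denoted by $\Roc$.
\end{problem}

\begin{problem}(Moment relaxation)\label{prob:relax}
Let $I=\{1,\dots,2d\}\times\{1,\dots,N\}$ and $\alpha_n=1/(n+1)$. Minimize $\KL(Q\|R)$ over distributions $Q$ on $[0,1]^{2d}$ with $\E{Q}{\delta}=D$ and
\begin{align}
\E{Q}{u_i^n}=\alpha_n,\qquad (i,n)\in I.\label{eq:moments}
\end{align}
The infimum is denoted by $\RN$.
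\end{problem}

\section{Main Results}

\subsection{Convergence of the Lower Bound}

We start with a lemma, valid on any probability space, that covers both problems at once.

\begin{lemma}(Projection through a cone)\label{lem:cone}
Let $\cG$ be a convex cone of real measurable functions, each bounded above. Put
\begin{gather*}
\cA=\{P:\E{P}{g}\ge0\text{ for all }g\in\cG\},\\
Z(g)=\int e^g\,dR,\qquad z=\inf_{g\in\cG}Z(g).
\end{gather*}
Then
\begin{align}
\inf_{P\in\cA}\KL(P\|R)=-\log z.\label{eq:duality}
\end{align}
If $z>0$, there is a unique minimizer $Q$, and every $P\in\cA$ satisfies
\begin{align}
\KL(P\|Q)\le\KL(P\|R)-\KL(Q\|R).\label{eq:pyth}
\end{align}
In that case $e^{g_k}\to z\,dQ/dR$ in $L^1(R)$ whenever $g_k\in\cG$ and $Z(g_k)\to z$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:cone}.
\end{IEEEproof}

Problem \ref{prob:relax} corresponds to the cone $\cG_N$ of functions
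\begin{align}
g=\theta(\delta-D)+\sum_{(i,n)\in I}\nu_{i,n}(u_i^n-\alpha_n)\label{eq:cone}
\end{align}
with $\theta\le0$ and $\nu_{i,n}\in\mathbb{R}$. These are bounded above because $\delta\ge0$. Problem \ref{prob:full} corresponds to $\cG_\infty=\bigcup_N\cG_N$. The infimum over an increasing union is the limit of the infima, which gives the convergence theorem.

\begin{theorem}(Convergence; cf.\ \cite[Theorem 4]{ssk})\label{thm:conv}
As $N\to\infty$, $\RN$ increases to $\Roc\in[0,\infty]$. If $\Roc<\infty$, Problems \ref{prob:full} and \ref{prob:relax} have unique solutions $Q^*$ and $Q_N$, and
\begin{align}
\KL(Q^*\|Q_N)\le\Roc-\RN\longrightarrow0.\label{eq:conv}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:conv}.
\end{IEEEproof}

\subsection{Parametric Solution}

For real parameters $\mathbf{l}=(\mu,\theta,\{\nu_{i,n}\}_{(i,n)\in I})$, let
\begin{align*}
q_{\mathbf{l}}&=\exp\Big(\mu+\theta\delta+\sum_{I}\nu_{i,n}u_i^n\Big),\\
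c(\mathbf{l})&=\mu+\theta D+\sum_{I}\nu_{i,n}\alpha_n.
\end{align*}
The convex program of \cite{ssk} is the unconstrained minimization of
\begin{align*}
L(\mathbf{l})=\int q_{\mathbf{l}}\,dR-1-c(\mathbf{l}).
\end{align*}

\begin{theorem}(Solution of Problem \ref{prob:relax}; cf.\ \cite[Theorem 5]{ssk})\label{thm:param}
We always have $\inf L=-\RN$. Suppose that some distribution $P$ satisfies \eqref{eq:moments} and
\begin{align}
\KL(P\|R)<\infty,\qquad\E{P}{\delta}<D,\label{eq:slater}
\end{align}
as is the case for every $N$ when $D>D_{\min}$. Then $L$ has a unique minimizer $\mathbf{l}$, and it has $\theta\le0$. The unique solution of Problem \ref{prob:relax} is $dQ_N=q_{\mathbf{l}}\,dR$, and\footnote{This value appears with the opposite sign in \cite[(12)]{ssk}.} $\RN=c(\mathbf{l})$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:param}.
\end{IEEEproof}

\begin{remark}(On condition \eqref{eq:slater})\label{rem:slater}
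The statement in \cite{ssk} also allows $D=D_{\min}$, where it can fail. Take $X,Y$ uniform on $[0,1]$, $\Delta=\one\{|x-y|>1/2\}$ and $D=0$. The copula with density $2$ on $[0,\frac12]^2\cup[\frac12,1]^2$ is feasible and has finite divergence, but every positive density has positive distortion.

In fact, for $D<D_{\max}$ our hypothesis is necessary. If $Q_N$ has a positive density, then $\delta$ is not $Q_N$-a.e.\ a linear combination of $1$ and the $u_i^n$, since $\E{Q_N}{\delta}\ne\E{R}{\delta}$. So some bounded $h$ is $Q_N$-orthogonal to these functions and has $\E{Q_N}{h\delta}<0$. For small $\epsilon>0$, the distribution $(1+\epsilon h)Q_N$ satisfies \eqref{eq:moments} and \eqref{eq:slater}.
\end{remark}

\begin{remark}(On vector sources)
Problem \ref{prob:full} fixes only the univariate marginals, whereas the OC-RDF fixes the $d$-variate marginals $C_X$ and $C_Y$. For $d>1$ it is therefore, in general, a lower bound on the OC-RDF. To reach the OC-RDF itself, use in \eqref{eq:cone} all monomials in $\bu_x$ and all monomials in $\bu_y$ of degrees $1$ to $N$, centered at their means under $R$. Theorems \ref{thm:conv} and \ref{thm:param} then hold with the same proofs.
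\end{remark}

\subsection{The Order of the Arguments}

By Pinsker's inequality, \eqref{eq:conv} implies that $q_N=dQ_N/dR$ tends to $q^*=dQ^*/dR$ in $L^1(R)$. The limit printed in \cite[Theorem 4]{ssk} is $\KL(Q_N\|Q^*)\to0$. It is derived from \cite[(19)]{ssk}, which is Csisz\'ar's Pythagorean identity with the arguments of each divergence interchanged. This limit can fail, even when all its terms are finite, as the proof in \cite{ssk} assumes.

\begin{theorem}(Failure of the printed order)\label{thm:counter}
For $X,Y$ uniform on $[0,1]$, there are an integrable distortion and a level $D\in(D_{\min},D_{\max})$ such that $\KL(Q_N\|Q^*)$ is finite for every $N$ and $\limsup_N\KL(Q_N\|Q^*)=\infty$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:counter}.
\end{IEEEproof}

The printed order does hold if $q^*$ is not too small.

\begin{theorem}(Recovery of the printed order)\label{thm:reverse}
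Suppose that $\Roc<\infty$ and that, for some $s>0$ and $t\ge0$,
\begin{align}
K=\int (q^*)^{-s}e^{-t\delta}\,dR<\infty.\label{eq:neg}
\end{align}
Then $\KL(Q_N\|Q^*)\to0$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:reverse}.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

Let $D_{\min}<D\le D_{\max}$. Appendix \ref{app:examples} verifies \eqref{eq:neg}, and hence convergence in both orders, in the following cases.

\subsubsection*{Scalar Case}
The condition holds for all $X,Y$ if $\Delta$ is bounded or is a metric, such as the absolute error. It also holds for the squared error under perfect realism, that is, when $X$ and $Y$ have the same law.

\subsubsection*{Vector Case}
The condition holds for Gaussian $X,Y$ under the squared error.

These cases include all the experiments of \cite{ssk} except the bivariate exponential source. Theorems \ref{thm:conv} and \ref{thm:param} apply to that source, but we have not verified \eqref{eq:neg} for it.

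\appendices

\section{Proof of Lemma \ref{lem:cone}}\label{app:cone}

For $g\in\cG$, let $dR_g=e^g\,dR/Z(g)$. Every $P\in\cA$ satisfies
\begin{align}
0\le\KL(P\|R_g)&=\KL(P\|R)-\E{P}{g}+\log Z(g)\nonumber\\
&\le\KL(P\|R)+\log Z(g).\label{eq:gibbs}
\end{align}
This gives ``$\ge$'' in \eqref{eq:duality} and settles the case $z=0$.

Let $z>0$ and $Z(g_k)\to z$. Expanding the square,
\begin{align}
&\int\big(e^{g_k/2}-e^{g_l/2}\big)^2dR\nonumber\\
&\qquad=Z(g_k)+Z(g_l)-2Z\big(\tfrac{g_k+g_l}{2}\big).\label{eq:square}
\end{align}
The right side is at most $Z(g_k)+Z(g_l)-2z\to0$. So $e^{g_k/2}$ converges in $L^2(R)$, and $e^{g_k}$ converges in $L^1(R)$ to some $f\ge0$ with integral $z$. Put $dQ=f\,dR/z$.

For $h\in\cG$ and $0<t<1$, the cone contains both $g_k+th$ and $(1-t)g_k$. Letting $k\to\infty$ gives
\begin{align*}
\int fe^{th}\,dR\ge z,\qquad\int f^{1-t}\,dR\ge z.
\end{align*}
The first limit uses that $e^{th}$ is bounded. The second uses $|a^{1-t}-b^{1-t}|\le|a-b|^{1-t}$ and Jensen's inequality. Thus $1\le\E{Q}{e^{th}}<\infty$, both for $h\in\cG$ and for $h=-\log f$. As $t\downarrow0$, the quotient $(e^{th}-1)/t$ decreases to $h$, so $\E{Q}{h}\ge0$ by monotone convergence. For $h\in\cG$, this says that $Q\in\cA$. For $h=-\log f$, it says that
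\begin{align*}
\KL(Q\|R)=\E{Q}{\log f}-\log z\le-\log z.
\end{align*}
Hence \eqref{eq:duality} holds and $Q$ is a minimizer. Taking $g=g_k$ in \eqref{eq:gibbs} and using lower semicontinuity gives \eqref{eq:pyth}, which also shows that the minimizer is unique. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

Apply Lemma \ref{lem:cone} to $\cG_N$ for $N\le\infty$, and write $\cA_N$ and $z_N$ for its set and its infimum. The set $\cA_N$ is given by \eqref{eq:moments} and $\E{P}{\delta}\le D$. Polynomials are dense in $C[0,1]$, so $\cA_\infty$ is the set of copulas with $\E{P}{\delta}\le D$.

If $z_N>0$, the minimizer $Q$ over $\cA_N$ has distortion exactly $D$. Otherwise $Q\ne R$, because $D\le D_{\max}$, and mixing $Q$ with a little of $R$ would stay in $\cA_N$ and lower the divergence by convexity. If $z_N=0$, all members of $\cA_N$ have infinite divergence. In both cases, imposing equality changes nothing. Therefore
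\begin{align*}
\RN=-\log z_N\ \uparrow\ -\log z_\infty=\Roc.
\end{align*}
If $\Roc<\infty$, all $z_N$ are positive, so $Q_N$ and $Q^*$ exist and are unique. Since $Q^*\in\cA_N$, \eqref{eq:pyth} gives \eqref{eq:conv}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:param}}\label{app:param}

Write $q_{\mathbf{l}}=e^{c+g}$, with $c=c(\mathbf{l})$ and $g$ of the form \eqref{eq:cone}, now with any real $\theta$. Then $L=e^cZ(g)-1-c$. For finite $Z(g)$, its minimum over $c$ is $\log Z(g)$, attained only at $c=-\log Z(g)$. If $\theta>0$, Jensen's inequality gives $Z(g)\ge e^{\theta(D_{\max}-D)}\ge Z(0)\ge z_N$. Hence $\inf L=\log z_N=-\RN$.

Let $P$ satisfy \eqref{eq:moments} and \eqref{eq:slater}, so that $z_N>0$. After mixing $P$ with a little of $R$, we may assume that $R\ll P$. By \eqref{eq:pyth}, $P\ll Q_N$, so $f=z_N\,dQ_N/dR$ is positive $R$-a.e. By Lemma \ref{lem:cone}, some sequence $g_k\in\cG_N$ therefore converges a.e.\ to the finite function $\log f$.

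Modulo null functions, $\cG_N$ is a finite-dimensional space or a closed half of one. The sequence $g_k$ is bounded in it, since otherwise a subsequence of $g_k/\|g_k\|$ would converge to a unit vector that vanishes a.e. Thus $\log f$ equals some $g\in\cG_N$ a.e. (This finite-dimensional closure step follows \cite{csiszar}.) The pair $g$ and $c=-\log z_N=\RN$ minimizes $L$, and $e^{c+g}=dQ_N/dR$.

By \eqref{eq:square}, any two minimizing functions $g$ agree a.e. Their parameters then agree too. Indeed, $1$ and the $u_i^n$ are linearly independent because $R$ has a Lebesgue density, and $\delta$ is outside their span because $\E{P}{\delta}\ne\E{R}{\delta}$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}

We first record some facts valid whenever $d=1$ and $D>D_{\min}$. Here $R$ is Lebesgue measure on the unit square, whose points we write as $(x,y)$. By Theorem \ref{thm:param},
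\begin{align}
\log q_N(x,y)=-\lambda_N\delta(x,y)+a_N(x)+b_N(y),\label{eq:form}
\end{align}
where $\lambda_N\ge0$ and $a_N,b_N$ are polynomials of degree at most $N$, normalized by $\int_0^1b_N=0$. For a copula $P$ with finite divergence and distortion, the same theorem gives
\begin{align*}
\KL(P\|Q_N)=\KL(P\|R)-\RN+\lambda_N(\E{P}{\delta}-D).
\end{align*}
Applying this to $R$ and to a copula $P$ satisfying \eqref{eq:slater}, we get
\begin{gather}
0\le\KL(R\|Q_N)=\lambda_N(D_{\max}-D)-\RN,\label{eq:lower}\\
\lambda_N\le\KL(P\|R)/(D-\E{P}{\delta}).\label{eq:upper}
\end{gather}

\paragraph*{\bf Construction}
The idea is to hide small sets $A_k$ from polynomials of degree $N_k$, so that $Q_{N_k}$ gives them too much mass. For $k\ge1$, let $J_k=(2^{-k},2^{1-k})$ and fix an interval $B_k\subset J_k$ of length $2\cdot8^{-k}$. For sets $A_k\subset J_k$ with $|A_k|=8^{-k}$, to be placed below, let
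\begin{align*}
\delta(x,y)=\sum_{k\ge1}\Big(k^2\one_{J_k\setminus A_k}(x)+4^k\one_{A_k^c}(x)\one_{B_k}(y)\Big).
\end{align*}
This function is finite and integrable. The copula $P$ with density $1+(\one_{A_1}(x)-\frac18)(\one_{B_1}(y)-\frac14)$ satisfies
\begin{align*}
&D_{\max}-\E{P}{\delta}\\
&\qquad=\sum_k4^k\Cov(\one_{A_k},\one_{A_1})\Cov(\one_{B_k},\one_{B_1})>0,
\end{align*}
since the two covariances, taken under the uniform law, are nonzero and have the same sign. Let $D$ be the midpoint of $\E{P}{\delta}$ and $D_{\max}$, so that $D_{\min}<D<D_{\max}$. None of $D$, $D_{\max}$, $\E{P}{\delta}$ and $\KL(P\|R)$ depends on the placement of the $A_k$.

By $(\log q_N)^+\le q_N$ and \eqref{eq:lower}, we have $\|\log q_N\|_1\le2+\lambda_ND_{\max}$. Integrating \eqref{eq:form} in $y$ and using \eqref{eq:upper} gives
\begin{align}
\|\log q_N\|_1\le C,\qquad\|a_N\|_1\le C,\label{eq:L1}
\end{align}
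with $C$ independent of $N$ and of the placement.

Choose $N_k\ge k$ so that every law on $[0,1]$ matching the first $N_k$ uniform moments gives mass at least $|J_k|/2$ to $J_k$ and at most $2|B_k|$ to $B_k$. This is possible because the indicator of an interval has polynomial minorants and majorants with nearly the same integral. Polynomials of degree at most $N_k$ and $L^1$ norm at most $C$ have a common Lipschitz constant. We can therefore cut $J_k$ into finitely many intervals, called cells, on which each such polynomial oscillates by at most $1$. Let $A_k$ consist of the first fraction $4^{-k}$ of each cell.

Since $D<D_{\max}$, we have $\Roc>0$. By \eqref{eq:lower} and Theorem \ref{thm:conv}, there is $\gamma>0$ with $\lambda_N\ge\gamma$ for all large $N$. We compare the two masses of $E_k=A_k\times B_k^c$ for large $k$.

\paragraph*{\bf Mass under $Q_{N_k}$}
If $x\in J_k\setminus A_k$ and $x'\in A_k$ lie in one cell, then $\delta(x,y)\ge\delta(x',y)+k^2$ for all $y$. So $q_{N_k}(x,y)\le e^{1-\gamma k^2}q_{N_k}(x',y)$. Integrating cell by cell, the strip $(J_k\setminus A_k)\times[0,1]$ has mass at most $4^ke^{1-\gamma k^2}$. By the choice of $N_k$,
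\begin{align*}
Q_{N_k}(E_k)\ge2^{-k-1}-4^ke^{1-\gamma k^2}-4\cdot8^{-k}\ge2^{-k-2}.
\end{align*}

\paragraph*{\bf Mass under $Q^*$}
For $(x,y)\in E_k$ and $(x',y')\in A_k^c\times B_k$,
\begin{align*}
&\delta(x,y)+\delta(x',y')-\delta(x,y')-\delta(x',y)\\
&=\sum_j4^j\big(\one_{A_j}(x')-\one_{A_j}(x)\big)\big(\one_{B_j}(y)-\one_{B_j}(y')\big)\ge4^k,
\end{align*}
since the $k$th term is $4^k$ and the others are nonnegative. For all large $N$, \eqref{eq:form} then gives
\begin{align*}
q_N(x,y)q_N(x',y')\le e^{-\gamma4^k}q_N(x,y')q_N(x',y).
\end{align*}
Integrating and letting $N\to\infty$, we get $Q^*(E_k)\,Q^*(A_k^c\times B_k)\le e^{-\gamma4^k}$. The second factor is at least $|B_k|-|A_k|=8^{-k}$, because $Q^*$ is a copula. Hence $Q^*(E_k)\le8^ke^{-\gamma4^k}$.

\paragraph*{\bf Conclusion}
The log-sum inequality on the partition $\{E_k,E_k^c\}$ yields
\begin{align*}
\KL(Q_{N_k}\|Q^*)&\ge Q_{N_k}(E_k)\log\frac1{Q^*(E_k)}-\log2\\
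&\ge2^{-k-2}(\gamma4^k-k\log8)-\log2,
\end{align*}
which tends to infinity. Each $\KL(Q_N\|Q^*)$ is finite, since $q_N$ is bounded by \eqref{eq:form}, and $\log q^*$ is integrable by \eqref{eq:L1} and Fatou's lemma. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:reverse}}\label{app:reverse}

Let $dW=K^{-1}(q^*)^{-s}e^{-t\delta}\,dR$. If $\KL(Q\|R)<\infty$ and $\E{Q}{\delta}=D$, adding the integrands gives
\begin{align*}
&s\KL(Q\|Q^*)+\KL(Q\|W)\\
&\qquad=(1+s)\KL(Q\|R)+tD+\log K.
\end{align*}
Subtract the case $Q=Q^*$ from the case $Q=Q_N$. Since $\RN\le\Roc$,
\begin{align*}
s\KL(Q_N\|Q^*)\le\KL(Q^*\|W)-\KL(Q_N\|W).
\end{align*}
By lower semicontinuity, the upper limit of the right side is at most $0$. \hfill$\blacksquare$

\section{Verification of the Examples}\label{app:examples}

\paragraph*{\bf Scalar case}
We use the notation of \eqref{eq:form}. By \eqref{eq:upper}, there is a subsequence along which $\lambda_N\to\lambda<\infty$ and $q_N\to q^*$ a.e. So $r=q^*e^{\lambda\delta}$ satisfies
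\begin{align}
r(x,y)\,r(x',y')=r(x,y')\,r(x',y)\quad\text{a.e.},\label{eq:cyc}
\end{align}
a case of the cyclical invariance of \cite{bgn}.

If $\Delta$ is bounded or is a metric, there is a constant $M$ with
\begin{align*}
\delta(x',y')\le\delta(x',y)+\delta(x,y)+\delta(x,y')+M.
\end{align*}
Then \eqref{eq:cyc} gives
\begin{align*}
q^*(x,y)q^*(x',y')\ge e^{-\lambda(2\delta(x,y)+M)}q^*(x,y')q^*(x',y).
\end{align*}
Integrating in $(x',y')$ and using the uniform marginals, we obtain $q^*\ge e^{-\lambda(2\delta+M)}$. So \eqref{eq:neg} holds with $s=1$ and $t=2\lambda$.

For the squared error under perfect realism, $q^*$ is symmetric by uniqueness, so \eqref{eq:cyc} and Fubini's theorem give $r(x,y)=a(x)a(y)$ with $a\ge0$. If $\lambda=0$, the uniform marginals force $q^*=1$. Otherwise we use a kernel norm, as is done for symmetric entropic transport in \cite{feydy}. The functions
\begin{align*}
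\kappa_x(w)=(4\lambda/\pi)^{1/4}e^{-2\lambda(w-\Psi_X(x))^2}
\end{align*}
are unit vectors of $L^2(\mathbb{R})$ with $\langle\kappa_x,\kappa_y\rangle=e^{-\lambda\delta(x,y)}$. By Tonelli's theorem, $m=\int_0^1a(y)\kappa_y\,dy$ satisfies $\|m\|_2^2=\int q^*dR=1$. Hence, for a.e.\ $x$,
\begin{align*}
1=\int_0^1q^*(x,y)\,dy=a(x)\langle\kappa_x,m\rangle\le a(x).
\end{align*}
Thus $q^*\ge e^{-\lambda\delta}$, and \eqref{eq:neg} holds with $s=1$ and $t=\lambda$.

\paragraph*{\bf Vector case}
Return to the original coordinates, in which $R$ is Gaussian. Since $Q^*\ll R$, the covariance of $Q^*$ is nonsingular. The Gaussian law $G$ with the mean and covariance of $Q^*$ has the same univariate marginals and the same squared error. As $\log(dG/dR)$ is a polynomial of degree at most two,
\begin{align*}
\KL(Q^*\|R)=\KL(Q^*\|G)+\KL(G\|R).
\end{align*}
Optimality forces $Q^*=G$. So $\log q^*$ grows at most quadratically, and \eqref{eq:neg} holds with $t=0$ and small $s>0$. \hfill$\blacksquare$

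\end{document}
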